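# A Weyl law for Ritz subspaces of parametric elliptic EVPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large one subspace must be if the Ritz method is to approximate from it, for all parameter values, every eigenvalue in $(0,\Lambda]$ of a family of Dirichlet problems $-\operatorname{div}(a_\sigma\nabla u)=\lambda u$ on a bounded open set in $\mathbb R^D$. Suppose that the coefficients are uniformly elliptic and form a precompact subset of $L^\infty$. Then, as $\Lambda\to\infty$, dimension $(W+o(1))\Lambda^{D/2}$ suffices at every fixed relative tolerance $\varepsilon$, and the constant $W$ is optimal as $\varepsilon\to0$. Here $(2\pi)^DW$ is the phase-space volume of the union of the sets $\{a_\sigma(x)\xi\cdot\xi<1\}$.

For piecewise smooth coefficients that are affine in finitely many parameters, the same law holds at every algebraic tolerance $\varepsilon=\Lambda^{-q}$. If, in addition, the parameter minimizing the symbol is essentially unique and piecewise smooth, and $q>D+4$, we identify the second term up to a factor $1+O(1/q)$. It is $K\Lambda^{D/2-1/3}(\frac34\log\frac1\varepsilon)^{2/3}$, where $K\ge0$ is an explicit curvature integral. No spectral gap is assumed.

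***Keywords***: *subspace method, reduced basis methods, eigenvalue problem, Weyl law, wave packets*

## 1 Introduction

Let $\Omega\subset\mathbb R^D$ be bounded and open, $S$ a set of parameters, and $0<\alpha\le\beta$. For $\sigma\in S$, let $a_\sigma$ be a measurable function on $\Omega$ whose values are real symmetric matrices with $\alpha I\le a_\sigma\le\beta I$. We consider the eigenvalue problem (EVP): find $\lambda\in(0,\Lambda]$ and $u\in H_0^1(\Omega)\setminus\{0\}$ such that
$$
\int_\Omega a_\sigma\nabla u\cdot\nabla\bar v=\lambda\int_\Omega u\bar v\qquad\text{for all }v\in H_0^1(\Omega).\tag{1.1}
$$
When (1.1) has to be solved for many $\sigma$, as in vibration analysis with uncertain materials, one replaces $H_0^1(\Omega)$ by a subspace $V$ that does not depend on $\sigma$. The cost of each solve is then governed by $\dim V$. Let $n(\Lambda,\varepsilon)$ be the smallest dimension for which all eigenvalues in $(0,\Lambda]$ are reproduced with relative error at most $\varepsilon$, for every $\sigma\in S$.

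Sparse collocation has been analyzed for simple eigenvalues [1] and for isolated clusters [8]. Reduced bases for several eigenvalues are studied in [9], and recent convergence and width estimates appear in [10, 17]. General width bounds for holomorphic maps are given in [5, 15]. These rates describe a fixed group of eigenvalues, or a fixed map, as the tolerance decreases.

Bisch and Hannukainen [4] treat a whole spectral interval, with arbitrary crossings. They take the eigenvectors of an average operator up to $\rho\Lambda$, for an oversampling factor $\rho$, and apply a correction operator to each of them at every collocation point. Their dimension bound is therefore a product of a number of order $\Lambda^{D/2}$ and a number that grows with the accuracy and with the parameter dimension. They observe that a singular value truncation reduces the dimension, and they leave this effect unanalyzed. I am not aware of an earlier result that determines the growth of $n(\Lambda,\varepsilon)$ with $\Lambda$.

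In this work we show that the second factor is asymptotically unnecessary. Put
$$
p_\sigma(x,\xi)=a_\sigma(x)\xi\cdot\xi,\qquad p_*=\inf_\sigma p_\sigma,\qquad W=(2\pi)^{-D}\big|\{(x,\xi)\in\Omega\times\mathbb R^D:p_*<1\}\big|.
$$
For any family that is precompact in $L^\infty$, Theorem 3.1 gives $n(\Lambda,\varepsilon)\le(W+o(1))\Lambda^{D/2}$ at every fixed $\varepsilon$, and a matching lower bound as $\varepsilon\to0$. The coefficients may be rough and may depend nonlinearly on infinitely many parameters. The constant is approached by a singular value truncation of eigenspaces computed at finitely many parameters, chosen independently of $\Lambda$.

A fixed relative tolerance does not separate neighbouring large eigenvalues. Theorem 5.1 therefore treats $\varepsilon=\Lambda^{-q}$ with $q>D+4$, for affine families with piecewise smooth coefficients. The leading term is unchanged. Under a regularity and uniqueness assumption on the parameter attaining $p_*$, we obtain
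$$
n(\Lambda,\varepsilon)=W\Lambda^{D/2}+\big(K+O(K/q)+o(1)\big)\,\Lambda^{D/2-1/3}\Big(\tfrac34\log\tfrac1\varepsilon\Big)^{2/3}.\tag{1.2}
$$
The constant $K$ measures how the surfaces $\{p_\sigma=1\}$ curve away from their envelope $\{p_*=1\}$. Eigenfunctions leak across the envelope with an Airy tail, and $V$ must contain this tail down to the tolerance. When $K>0$, this costs more than the boundaries and interfaces do.

Several tools are borrowed. Counting dimensions by traces follows Landau [12], and (1.2) is analogous to the Landau–Widom formula for time and frequency limiting [13], whose second term is logarithmic. We use wave packets [6] and their superpositions along trajectories [16]. Airy layers in phase space go back to Berry [2]. Near interfaces we use a localized form of the correction operator of [4].

The article is organized as follows. Section 2 collects facts on the Ritz method, and Section 3 treats a fixed tolerance. Section 4 constructs the correction space and a frame of wave packets. Section 5 contains the error analysis and the proof of (1.2). Section 6 evaluates the constants in examples.

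## 2 Background

Function spaces are complex. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and distances between functions are taken in $L^2$ unless stated otherwise. The space $H_0^1$ carries the norm $\|\nabla u\|$. The operator of (1.1) is $A(\sigma)$, its energy norm is $\|\cdot\|_\sigma$, and $\lambda_k(\sigma)$, $u_k(\sigma)$ are its ordered eigenvalues and orthonormal eigenfunctions. The span of those with $\lambda_k\le\Lambda$ is $E_{\le\Lambda}(\sigma)$, and its dimension is $N_\sigma(\Lambda)$.

We use two classical results, valid for every bounded open set and every measurable uniformly elliptic coefficient. The first follows from the Li–Yau inequality [14], and the second is the Weyl law of Birman and Solomyak [3]:
$$
N_\sigma(\Lambda)\le C_D|\Omega|(\Lambda/\alpha)^{D/2},\tag{2.1}
$$
$$
\lim_{\Lambda\to\infty}\Lambda^{-D/2}N_\sigma(\Lambda)=(2\pi)^{-D}|\{p_\sigma<1\}|.\tag{2.2}
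$$

### 2.1 Review on Ritz method

Let $\mu_k(\sigma)$ be the ordered Ritz values from a finite-dimensional subspace $V\subset H_0^1(\Omega)$, and let $0<\varepsilon<1$.

**Definition 2.1.** The space $V$ is *admissible* if, for every $\sigma$, we have $\dim V\ge N_\sigma(\Lambda)$ and $\mu_k(\sigma)\le(1+\varepsilon)\lambda_k(\sigma)$ for $k\le N_\sigma(\Lambda)$. It is *strongly admissible* if
$$
\min_{v\in V}\|u-v\|_\sigma^2\le\frac{\varepsilon}{1+\varepsilon}\|u\|_\sigma^2\qquad\text{for all }\sigma\in S,\ u\in E_{\le\Lambda}(\sigma).
$$
The smallest dimensions of such spaces are $n(\Lambda,\varepsilon)$ and $n^*(\Lambda,\varepsilon)$, respectively.

We prove lower bounds for $n$ and upper bounds for $n^*$. The following known estimate (see [11]) connects them.

**Lemma 2.1.** A strongly admissible space is admissible. Hence $n\le n^*$.

*Proof.* Work in the energy inner product. Let $T=A(\sigma)^{-1}$ and let $P$ be the orthogonal projection onto $V$. The numbers $1/\mu_k$ are the nonzero eigenvalues of $PTP$, and thus of $T^{1/2}PT^{1/2}$. For $u\in\operatorname{span}\{u_1,\dots,u_k\}$ with $k\le N_\sigma(\Lambda)$, we have $\|PT^{1/2}u\|_\sigma^2\ge\|u\|_\sigma^2/((1+\varepsilon)\lambda_k)$. Apply the min-max principle. ∎

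To pass from eigenvalues back to eigenfunctions without a gap, we use a stability estimate familiar from the theory of Fermi gases (compare [7]).

**Lemma 2.2.** Fix $\sigma$ and let $\Pi$ be the $L^2$-orthogonal projection onto $E_{\le\Lambda}(\sigma)$. Let $G=\sum_j\langle\cdot,v_j\rangle v_j$ be a finite sum with $v_j\in H_0^1$ and $G\le I$. Put
$$
\Delta=\sum_j\big(\|v_j\|_\sigma^2-\Lambda\|v_j\|^2\big)+\sum_k(\Lambda-\lambda_k)_+,\qquad d_k=\|(\Pi-G)u_k\|^2.
$$
Then $\sum_k|\lambda_k-\Lambda|\,d_k\le\Delta$. If $\Delta\le\eta\Lambda^{1+D/2}$ for all large $\Lambda$, with $0<\eta<1$, then
$$
\limsup_{\Lambda\to\infty}\Lambda^{-D/2}\sum_k(1+\lambda_k/\Lambda)\,d_k\le C\sqrt\eta.\tag{2.3}
$$

*Proof.* With $g_k=\langle Gu_k,u_k\rangle\in[0,1]$,
$$
\Delta=\sum_{\lambda_k\le\Lambda}(\Lambda-\lambda_k)(1-g_k)+\sum_{\lambda_k>\Lambda}(\lambda_k-\Lambda)g_k.
$$
Since $0\le G\le I$, we have $d_k\le1-g_k$ in the first sum and $d_k\le g_k$ in the second. By (2.2), at most $(C\sqrt\eta+o(1))\Lambda^{D/2}$ indices satisfy $|\lambda_k-\Lambda|\le\sqrt\eta\Lambda$. For the others, $1+\lambda_k/\Lambda\le3|\lambda_k-\Lambda|/(\sqrt\eta\Lambda)$. ∎

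**Corollary 2.1.** Let $V$ be admissible and let the $v_j$ be its first $N_\sigma(\Lambda)$ orthonormal Ritz vectors. Then $\Delta=\sum_{k\le N_\sigma(\Lambda)}(\mu_k-\lambda_k)\le\varepsilon\Lambda N_\sigma(\Lambda)$, and $\operatorname{dist}(u_k,V)^2\le d_k$ for $\lambda_k\le\Lambda$.

### 2.2 Application in FEM

Let $n_{\rm FE}$ be the analogue of $n$ for the matrix problem obtained from conforming finite elements, as in [4]. Fix $\Lambda$ and $\varepsilon$, and assume that $n$ is finite at every tolerance. On sufficiently fine meshes,
$$
n_{\rm FE}(\Lambda,2\varepsilon)\le n(\Lambda,\varepsilon),\qquad n(\Lambda,3\varepsilon)\le n_{\rm FE}((1+\varepsilon)\Lambda,\varepsilon).
$$
For the first inequality, approximate a basis of an admissible space in $H_0^1$. The same argument, at tolerance $\varepsilon/2$, shows that the finite element space is eventually admissible. This gives the second inequality.

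**Remark 2.1.** Real subspaces can be obtained as follows. If $P$ is the $H_0^1$-orthogonal projection onto a strongly admissible $V$, take the spectral subspace of $(P+\bar P)/2$ for $[1-t,1]$. Its dimension is at most $\dim V/(1-t)$, and its squared relative error is at most $C\varepsilon/t$.

## 3 Ritz dimension at a fixed tolerance

In this section $\{a_\sigma\}$ is precompact in $L^\infty$. The infimum defining $p_*$ is taken over a countable dense subfamily, so that $p_\sigma\ge p_*$ almost everywhere for every $\sigma$. For a finite set $F\subset S$, let $W_F$ be defined like $W$, with the infimum over $F$. Monotone convergence gives $W=\sup_FW_F$.

### 3.1 Commuting approximations of the spectral projections

Eigenfunctions for different parameters can be very different. On average, however, their spectral projections are close to projections that are diagonal in a common basis. We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

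**Lemma 3.1.** Let $F=\{\sigma_1,\dots,\sigma_m\}$ and $\eta>0$, and let $\Pi_i$ project onto $E_{\le\Lambda}(\sigma_i)$. There is $\theta\in C_c^\infty(\Omega)$ such that, for all large $\Lambda$, there are commuting orthogonal projections $\Pi_i'$ with
$$
\Big|\operatorname{rank}\sum_i\Pi_i'-W_F\Lambda^{D/2}\Big|\le\eta\Lambda^{D/2},\tag{3.1}
$$
$$
\|\Pi_i-\Pi_i'\|_{\rm HS}^2+\Lambda^{-1}\|\nabla(\Pi_i-\theta\Pi_i'\theta)\|_{\rm HS}^2\le\eta\Lambda^{D/2}.\tag{3.2}
$$

*Proof.* Take all open dyadic cubes $Q\subset\Omega$ of side $\ell$. Let $a_{i,Q}$ be the mean of $a_{\sigma_i}$ over $Q$. The functions
$$
e_{Q,\xi}=|Q|^{-1/2}1_Qe^{i\xi\cdot x},\qquad\xi\in(2\pi/\ell)\mathbb Z^D,
$$
are orthonormal. Let $\Pi_i'$ project onto those with $a_{i,Q}\xi\cdot\xi\le\Lambda$. The means converge to $a_{\sigma_i}$ almost everywhere as $\ell\to0$. Counting lattice points and using dominated convergence gives (3.1) for small $\ell$.

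Choose $\theta\in C_c^\infty(\bigcup Q)$ with $0\le\theta\le1$ such that the mean of $\theta^2$ on each cube is at least $1-\ell$. Since $\theta$ and $a_{\sigma_i}$ are real,
$$
\|\theta e_{Q,\xi}\|_{\sigma_i}^2\le a_{i,Q}\xi\cdot\xi+C_\theta,\qquad\|\theta e_{Q,\xi}\|^2\ge1-\ell.
$$
Lemma 2.2 applies to $G=\theta\Pi_i'\theta$, with
$$
\Delta\le\sum_k(\Lambda-\lambda_k(\sigma_i))_+-\sum_{Q,\xi}(\Lambda-a_{i,Q}\xi\cdot\xi)_++(C_\theta+\ell\Lambda)\operatorname{rank}\Pi_i'.
$$
Divide by $\Lambda^{1+D/2}$, let $\Lambda\to\infty$, and then let $\ell\to0$. Both sums tend to $(2\pi)^{-D}\int(1-p_{\sigma_i})_+$, the first by (2.2). The last term tends to zero.

The sum in (2.3) equals $\|\Pi_i-G\|_{\rm HS}^2+\Lambda^{-1}\|A(\sigma_i)^{1/2}(\Pi_i-G)\|_{\rm HS}^2$. Moreover,
$$
\|G-\Pi_i'\|_{\rm HS}^2\le4\|(1-\theta)\Pi_i'\|_{\rm HS}^2\le4\ell\operatorname{rank}\Pi_i'.
$$
This proves (3.2) for small $\ell$. ∎

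### 3.2 Ritz subspace by low-rank approximation

**Lemma 3.2.** For $\rho>1$ and $\tau>0$ there are $\sigma_1,\dots,\sigma_m\in S$, independent of $\Lambda$, with the following property. For each $\sigma$ there is $i$ such that every $u\in E_{\le\Lambda}(\sigma)$ lies within $\tau\|\nabla u\|$ of $E_{\le\rho\Lambda}(\sigma_i)$ in $H_0^1$.

*Proof.* The operator $T_\sigma=\Lambda(A(\sigma)+\Lambda)^{-1}$ is a positive contraction in the norm $\|\cdot\|_\sigma$. For $v=(T_\sigma-T_{\sigma'})u$,
$$
\|v\|_\sigma^2+\Lambda\|v\|^2=\int(a_{\sigma'}-a_\sigma)\nabla T_{\sigma'}u\cdot\nabla\bar v.
$$
Hence $a_\sigma\mapsto T_\sigma$ is Lipschitz from $L^\infty$ to the operators on $H_0^1$, uniformly in $\Lambda$. By polynomial approximation, $a_\sigma\mapsto f(T_\sigma)$ is uniformly continuous, uniformly in $\Lambda$, for each $f\in C[0,1]$.

Choose $f=1$ on $[\frac12,1]$ and $f=0$ on $[0,\frac1{1+\rho}]$. Then $f(T_\sigma)u=u$ and $f(T_{\sigma_i})u\in E_{\le\rho\Lambda}(\sigma_i)$. A sufficiently fine finite net has the required property. ∎

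Consider the snapshot operator
$$
\mathcal S:\bigoplus_{i=1}^mE_{\le\rho\Lambda}(\sigma_i)\to H_0^1(\Omega),\qquad(v_i)_i\mapsto\sum_iv_i,
$$
with the $H_0^1$ norm on each summand. Let $V_{\rho,\tau}$ be spanned by its left singular vectors with singular values greater than $\tau$.

**Theorem 3.1.** Let $\{a_\sigma\}$ be uniformly elliptic and precompact in $L^\infty(\Omega)$.

1. If $\rho>1$ and $0<9\tau^2\beta/\alpha\le\varepsilon/(1+\varepsilon)$, then $V_{\rho,\tau}$ is strongly admissible for every $\Lambda$, and $\dim V_{\rho,\tau}\le(\rho^{D/2}W+o(1))\Lambda^{D/2}$. Consequently, for every fixed $\varepsilon$,
$$
\limsup_{\Lambda\to\infty}\Lambda^{-D/2}n^*(\Lambda,\varepsilon)\le W.
$$
2. The constant is optimal:
$$
\lim_{\varepsilon\to0}\ \liminf_{\Lambda\to\infty}\Lambda^{-D/2}n(\Lambda,\varepsilon)=W.
$$

*Proof.* By Lemma 3.2 and the definition of $V_{\rho,\tau}$, each $u\in E_{\le\Lambda}(\sigma)$ is approximated in $H_0^1$ within $(\tau+\tau(1+\tau))\|\nabla u\|\le3\tau\|\nabla u\|$. This gives strong admissibility.

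Apply Lemma 3.1 at level $\rho\Lambda$. For $0<t<1$, split $v_i=v_i^-+v_i^+$ into its spectral components below and above $t\Lambda$. Then $\|v_i^+\|^2\le\beta\|\nabla v_i\|^2/(t\Lambda)$ and
$$
v_i=v_i^-+\theta\Pi_i'\theta v_i^++(\Pi_i-\theta\Pi_i'\theta)v_i^+.
$$
Summed over $i$, the first two terms define an operator of rank at most $Cm(t\Lambda)^{D/2}+(W+\eta)(\rho\Lambda)^{D/2}$. The third defines one with squared Hilbert–Schmidt norm at most $C_\rho m\eta\Lambda^{D/2}/t$. Therefore
$$
\limsup_{\Lambda\to\infty}\Lambda^{-D/2}\dim V_{\rho,\tau}\le Cmt^{D/2}+(W+\eta)\rho^{D/2}+\frac{C_\rho m\eta}{t\tau^2}.
$$
Let $\eta\to0$ and then $t\to0$. Since $\rho>1$ is arbitrary, part 1 follows.

For part 2, fix a finite set $F$. Let $V$ be admissible and let $P$ be its $L^2$-orthogonal projection. Corollary 2.1 and (2.3) give, for small $\varepsilon$,
$$
\|(I-P)\Pi_i\|_{\rm HS}^2\le(C\sqrt\varepsilon+o(1))\Lambda^{D/2}.
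$$
Let $\Pi'$ project onto the range of $\sum_i\Pi_i'$. These projections commute, so $\Pi'\le\sum_i\Pi_i'$. Thus
$$
\dim V\ge\operatorname{tr}(P\Pi')\ge\operatorname{tr}\Pi'-\sum_i\|(I-P)\Pi_i'\|_{\rm HS}^2.
$$
Lemma 3.1 with $\eta\to0$ yields $\liminf\Lambda^{-D/2}n\ge W_F-C|F|\sqrt\varepsilon$. Let $\varepsilon\to0$ and take the supremum over $F$. The reverse inequality follows from part 1. ∎

**Remark 3.1.** Some compactness is needed. On an interval, $a_j(x)=2+\sin jx$ has weak limit $2$ and homogenized limit $\sqrt3$. For any finite-dimensional $V$, the limit of $\mu_1/\lambda_1$ is therefore at least $2/\sqrt3$.

## 4 Correction operator and wave packets

We now let the tolerance decrease with $\Lambda$. The following assumption holds throughout Sections 4 and 5.

**Assumption 4.1.** The set $S\subset\mathbb R^d$ is compact and $a_\sigma=a_0+\sum_{m=1}^d\sigma_ma_m$. There are finitely many disjoint open sets $\Omega_i\subset\Omega$ whose closures cover $\Omega$, and each $a_m|_{\Omega_i}$ has a $C^\infty$ extension to $\mathbb R^D$. The open $t$-neighbourhood $\Gamma_t$ of $\Gamma=\bigcup_i\partial\Omega_i$ has measure $O(t)$ as $t\to0$.

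Lipschitz subdomains are allowed. The next assumption is needed only for the second term. We write $z=(x,\xi)$.

**Assumption 4.2.** There is a closed set $\Sigma\subset\overline\Omega\times\mathbb R^D$, invariant under dilations of $\xi$, that contains $\Gamma\times\mathbb R^D$ and $\overline\Omega\times\{0\}$. Its $t$-neighbourhood meets $\{p_*\le2\}$ in measure $O(t)$. Off $\Sigma$, the minimum $p_*(z)$ is attained at a parameter $\sigma(z)$ that is smooth in $z$ and homogeneous of degree zero in $\xi$, with each derivative bounded on $\{\frac12\le p_*\le2\}$. Any other minimizer at $z\notin\Sigma$ has the same symbol as $\sigma(z)$ near $z$.

Under Assumption 4.2, let $H=\partial_\xi p_*\cdot\partial_x-\partial_xp_*\cdot\partial_\xi$ be the Hamilton field of the envelope. Define
$$
g_\sigma=p_\sigma-p_*\ge0,\qquad\kappa_\sigma=\tfrac12H^2p_\sigma,\qquad\kappa(z)=\kappa_{\sigma(z)}(z)\ge0.
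$$
Every $z$ with $\xi\ne0$ can be written as $(x,\sqrt s\,\xi^0)$, where $s=p_*(z)$ and $z^0=(x,\xi^0)$ satisfies $p_*(z^0)=1$. The formula $dz=s^{D/2-1}ds\,d\nu(z^0)$ defines the Liouville measure $\nu$. The constant in (1.2) is
$$
K=(2\pi)^{-D}\int_{\{p_*=1\}}\kappa^{1/3}\,d\nu.\tag{4.1}
$$

We use the scales
$$
h=\Lambda^{-1/2},\qquad t_0=h^{0.7},\qquad\delta=h^{0.49},\qquad r=h^{0.3},\qquad R=h^{0.25}.
$$
Here $t_0$ is the width of an interface layer, $\delta$ the thickness of a shell around the envelope, $r$ the length of a beam, and $R$ the distance kept from $\Sigma$. The notation $O(h^\infty)$ means $O(h^M)$ for every $M$. All estimates are uniform in $\sigma$ and hold for small $h$. Eigenfunctions are normalized in $L^2$.

### 4.1 Correction near the interfaces

Choose a smooth $0\le\chi\le1$ that vanishes on $\Gamma_{t_0}$, equals one on $\Omega\setminus\Gamma_{2t_0}$, and satisfies $|\partial^\gamma\chi|\le C_\gamma t_0^{-|\gamma|}$. Interior elliptic regularity on balls of radius $h\ll t_0$ gives
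$$
\|(h\partial)^\gamma(\chi u)\|\le C_\gamma\tag{4.2}
$$
for every eigenfunction $u$ with $\lambda\le\Lambda$. The remaining part $(1-\chi)u$ need not be smooth. We apply the idea of [4] to it, on a layer so thin that the product bound becomes harmless.

**Lemma 4.1.** For every $M$ there is $X\subset H_0^1(\Omega)$ with $\dim X=O(h^{2/3-D})$ such that, for all $\sigma$ and all eigenfunctions with $\lambda\le\Lambda$, the function $(1-\chi)u$ lies within $O(h^M)$ of $X$ in $H_0^1$.

*Proof.* Put $\Omega'=\Omega\cap\Gamma_{3t_0}$ and $v=(1-\chi)u\in H_0^1(\Omega')$. Then
$$
(A(\sigma)-\lambda)v=f,\qquad f=-(A(\sigma)-\lambda)(\chi u).
$$
The function $f$ is smooth and supported in $\overline{\Gamma_{2t_0}}$, and $\|(h\partial)^\gamma f\|\le C_\gamma h^{-2}$. On a grid of width $h^{1+0.01/D}$, piecewise polynomials of sufficiently high fixed degree approximate $f$ in $L^2$ within $O(h^M)$. Only $O(h^{0.69-D})$ of them are needed.

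Let $P$ project onto the Dirichlet eigenfunctions of the Laplacian on $\Omega'$ with eigenvalues at most $2\Lambda/\alpha$. By (2.1), its rank is $O(h^{0.7-D})$. Let $Y\subset L^2(\Omega')$ be the sum of its range and the polynomial space.

For $0\le t\le\Lambda$ and $v'\in H_0^1(\Omega')$, we have $t\|(I-P)v'\|^2\le\frac\alpha2\|\nabla v'\|^2$. Hence the correction operator
$$
Z(\sigma,t)=\big(A(\sigma)-t(I-P)\big)^{-1}:H^{-1}(\Omega')\to H_0^1(\Omega')
$$
has norm at most $2/\alpha$, and $v=Z(\sigma,\lambda)(f+\lambda Pv)$.

The operator $Z^{-1}$ is affine in $(\sigma,t/\Lambda)\in S\times[0,1]$, with coefficients bounded independently of $h$. Cover this compact set by a fixed number of balls on which the Neumann series for $Z$ converges with ratio $\frac12$. Truncation at degree $C_M\log(1/h)$ gives error $O(h^{M+2})$ and involves $O(\log^{d+1}(1/h))$ coefficient operators. Let $X$ be the sum of the images of $Y$ under these operators. Its dimension is $O(h^{0.69-D}\log^{d+1}(1/h))$. ∎

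### 4.2 Packets and beams

Fix a real even $v_0\in C_c^\infty(\mathbb R^D)$, supported in the open unit ball, with $\|v_0\|=1$. Put
$$
(U_zv)(x')=h^{-D/4}e^{i\xi\cdot(x'-x)/h}\,v\Big(\frac{x'-x}{\sqrt h}\Big),\qquad\varphi_z=U_zv_0.
$$
Plancherel's theorem gives
$$
(2\pi h)^{-D}\int|\langle\varphi_z,f\rangle|^2dz=\|f\|^2.\tag{4.3}
$$

A *packet* is a function $1_{\Omega_i}\varphi_z$ with $\operatorname{dist}(x,\Omega_i)<\sqrt h$. For such a packet, $p_\sigma(z)$ and $p_*(z)$ are computed from the coefficients extended from $\Omega_i$. Put $\delta_z=\delta$ if $\operatorname{dist}(x,\Gamma)\ge2\sqrt h$, and $\delta_z=R$ otherwise. The packet is *inner* if $p_*(z)<1-\delta_z$, and *outer* if $p_*(z)>1+\delta_z$.

**Lemma 4.2.** If $h^2A(\sigma)u=eu$, with any eigenvalue $e$, then for every $j$
$$
|\langle\chi1_{\Omega_i}\varphi_z,u\rangle|\le C_j\Big(\frac{h^{0.01}\delta_z(1+|\xi|^2)}{|p_\sigma(z)-e|}\Big)^j.
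$$

*Proof.* The function $\psi=\chi1_{\Omega_i}\varphi_z\in C_c^\infty(\Omega_i)$ is a plane wave times a profile supported in a ball of radius $\sqrt h$. The profile varies on the scale $\ell=\sqrt h$ if $\delta_z=\delta$, and on the scale $\ell=t_0$ otherwise. Applying $h^2A(\sigma)-p_\sigma(z)$ gives a function of the same type, multiplied by $(\sqrt h+h/\ell)(1+|\xi|^2)$. In both cases $\sqrt h+h/\ell\le2h^{0.01}\delta_z$. Apply the operator $j$ times and pair with $u$. ∎

Packets locate the envelope only to within about $\sqrt h$. To resolve the scale $h^{2/3}$, we superpose them along its trajectories. Under Assumption 4.2, put
$$
\mathcal Z^0=\{z:p_*(z)=1,\ \operatorname{dist}(z,\Sigma)\ge R\},\qquad\mathcal Z=\{z:z^0\in\mathcal Z^0,\ |p_*(z)-1|\le\delta\}.
$$
Without that assumption, take both sets empty.

For $z\in\mathcal Z$ and $|t|\le2r$, let $z(t)=(x(t),\xi(t))$ be the trajectory of $H$ through $z$. It stays at distance greater than $R/2$ from $\Sigma$. The flow preserves $p_*$ and volume. Define
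$$
U(t)=\exp\Big(\frac ih\int_0^t\big(\xi\cdot\dot x+1-p_*(z)\big)\,dt'\Big)U_{z(t)}.
$$
Let $\theta\in C_c^\infty(-1,1)$ now be even, nonincreasing in $|t|$, and equal to one on $[-\frac12,\frac12]$. Let $\theta_r$ be $\theta(t/r)$ normalized in $L^2(\mathbb R)$. The *beams* are
$$
\phi_{z,\eta}=(2\pi h)^{-1/2}\int\theta_r(t)e^{i\eta t/h}U(t)v_0\,dt,\qquad z\in\mathcal Z,\ \eta\in\mathbb R.
$$
They are supported where $\chi=1$, and
$$
\int|\langle\phi_{z,\eta},f\rangle|^2d\eta=\int\theta_r(t)^2|\langle\varphi_{z(t)},f\rangle|^2dt.\tag{4.4}
$$

Call a function $b$ on $[-r,r]$ an *amplitude* if $|b^{(j)}|\le C_jr^{-j}$ for all $j\ge0$.

**Lemma 4.3.** Let $z\in\mathcal Z$ and suppose that $|\nabla g_\sigma(z(t))|\le h^{0.2}$ for $|t|\le r$. If $h^2A(\sigma)u=eu$, then
$$
\langle U(t)v_0,u\rangle=b(t)\exp\Big(\frac ih\int_0^t\big(1-e+g_\sigma(z(t'))\big)\,dt'\Big),
$$
where $b$ is an amplitude with constants independent of $e$. The same holds if $g_\sigma(z(t))$ is changed by a real function $k$ with $(r\partial_t)^jk=O(r^3)$ for all $j\ge0$.

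*Proof.* Let $Y$ denote the variable of the profile, and put $\mathcal L_p=\partial_xp\cdot Y-i\partial_\xi p\cdot\nabla_Y$, evaluated at $z(t)$. Direct differentiation and Taylor expansion of $a_\sigma(x(t)+\sqrt hY)$ give
$$
ih\,\partial_tU(t)=U(t)\big(p_*(z)-1+\sqrt h\,\mathcal L_{p_*}\big),\tag{4.5}
$$
$$
h^2A(\sigma)U(t)v=U(t)\big(p_\sigma(z(t))+\sqrt h\,\mathcal L_{p_\sigma}+hB(t)\big)v.
$$
Here $v$ is supported in $|Y|\le1$, and $B(t)$ is a second-order differential operator whose coefficients have bounded derivatives in $(t,Y)$. Therefore
$$
\big(ih\partial_t-h^2A(\sigma)+1+g_\sigma(z(t))\big)U(t)v=\frac hr\,U(t)v',
$$
where
$$
v'=ir\partial_tv-rh^{-1/2}\mathcal L_{g_\sigma}v-rB(t)v.
$$
Since $rh^{-1/2}=h^{-0.2}$, the map $v\mapsto v'$ preserves the class of profiles for which all $(r\partial_t)^j\partial_Y^\gamma v$ are bounded. Iterating and pairing with $u$ gives $|(h\partial_t)^jb|\le C_j(h/r)^j$. Finally, $\exp(\frac ih\int_0^tk)$ is an amplitude because $r^4\le h$. ∎

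### 4.3 Counting packets and beams

Let $\mathcal Z_t$ be the image of $\mathcal Z$ under the flow, and put $w(z)=\int\theta_r(t)^21_{\mathcal Z_t}(z)\,dt\in[0,1]$. Give the packets the measure $(1-w(z))\,dz$ for each $i$, and the beams the measure $dz\,d\eta$. Denote the combined family by $(\psi_\omega)_{\omega\in\mathcal F}$. By (4.3), (4.4) and preservation of volume,
$$
(2\pi h)^{-D}\int_{\mathcal F}|\langle\psi_\omega,f\rangle|^2d\omega=\|f\|^2,\qquad f\in L^2(\Omega).\tag{4.6}
$$

Let $y$ be a measurable function on $\mathcal Z^0$ with $|y|\le\delta/2$. We define two subfamilies:

- $\mathcal F_-(y)$ consists of the inner packets and the beams with $-1\le\eta\le y(z^0)$.
- $\mathcal F_+(y)$ consists of the packets that are not outer and the beams with $\eta\le y(z^0)$.

The *mass* of a subfamily is the integral of $\|\psi_\omega\|^2$ over it.

**Lemma 4.4.** Under Assumption 4.2, both $\mathcal F_\pm(y)$ have mass
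$$
(2\pi)^DW+\int_{\mathcal Z^0}y\,d\nu+O(h^{2/3}).
$$
Without it, both have mass $(2\pi)^DW+O(\delta)$.

*Proof.* We begin with the packets. Let $m_i(x)$ be the volume of $\{\xi:p_*(x,\xi)<1\}$ for the extension from $\Omega_i$. This function is Lipschitz near $\overline{\Omega_i}$. With the even kernel $k_h(x)=h^{-D/2}v_0(x/\sqrt h)^2$,
$$
\int_{p_*<1}\|1_{\Omega_i}\varphi_z\|^2dz-\int_{\Omega_i}m_i=\frac12\iint k_h(x'-x)\big(1_{\Omega_i}(x')-1_{\Omega_i}(x)\big)\big(m_i(x)-m_i(x')\big)\,dx\,dx'.
$$
The right side is $O(\sqrt h\,|\Gamma_{\sqrt h}|)=O(h)$.

Consider the points with $|p_*-1|\le\delta_z$. Those with $\delta_z=R$ have volume $O(\sqrt hR)$, and the others have volume $O(\delta)$. This proves the last assertion.

Under Assumption 4.2, homogeneity shows that the points with $|p_*-1|\le\delta$ within $2R$ of $\Sigma$ have volume $O(\delta R)$. All remaining points of this shell lie in $\mathcal Z$ and have $w=1$. Outside the shell, $w=0$. Hence the packets in either family have mass
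$$
(2\pi)^DW-|\mathcal Z\cap\{p_*<1\}|+O(h^{0.74}).\tag{4.7}
$$

For the beams,
$$
\|\phi_{z,\eta}\|^2=\frac1{2\pi h}\iint\theta_r(t+\tau)\theta_r(t)e^{i\eta\tau/h}\langle U(t+\tau)v_0,U(t)v_0\rangle\,dt\,d\tau.
$$
Since $\xi\cdot\dot x=2p_*$, the speed $|\dot x|$ is bounded below, and the two supports meet only if $|\tau|\le C\sqrt h$. Let $\mathcal L$ be $\mathcal L_{p_*}$ evaluated at $z^0$. Freezing the coefficients in (4.5) changes them by $O(r)$, so Duhamel's formula gives, for these $\tau$,
$$
\langle U(t+\tau)v_0,U(t)v_0\rangle=e^{i\tau(1-p_*(z))/h}\langle e^{-i\tau\mathcal L/\sqrt h}v_0,v_0\rangle+O(r).
$$
Also $\int\theta_r(t+\tau)\theta_r(t)\,dt=1+O(h/r^2)=1+O(r)$. It follows that, uniformly in $\eta$,
$$
\|\phi_{z,\eta}\|^2=h^{-1/2}\varrho\Big(\frac{\eta+1-p_*(z)}{\sqrt h}\Big)+O(rh^{-1/2}).\tag{4.8}
$$
Here $\varrho$ is the spectral density of $\mathcal L$ in the state $v_0$, and it depends only on $z^0$. It is even because $v_0$ is even. It is uniformly a Schwartz function because its Fourier transform is smooth and compactly supported, with uniform bounds.

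The left side of (4.8) and the main term on the right both have integral one in $\eta$. The main term has integral $O(h^\infty)$ outside $|\eta|\le2\delta$. Their $L^1$ distance is therefore $O(r\delta/\sqrt h)=O(h^{0.29})$. Since $\varrho$ has mean zero,
$$
\int_{1-\delta}^{1+\delta}\int_{-\infty}^{y}h^{-1/2}\varrho\Big(\frac{\eta+1-s}{\sqrt h}\Big)d\eta\,ds=\delta+y+O(h^\infty),
$$
and the same holds with $-1$ in place of $-\infty$. As $s^{D/2-1}=1+O(\delta)$, the beams in either family have mass
$$
|\mathcal Z\cap\{p_*<1\}|+\int_{\mathcal Z^0}y\,d\nu+O(h^{0.78}).
$$
Add this to (4.7). ∎

## 5 Error analysis

Fix $q>q_0:=D+4$ and put
$$
\varepsilon=\Lambda^{-q},\qquad L_\pm=(q\pm q_0)\log\Lambda,\qquad\zeta_\pm=(\tfrac34L_\pm)^{2/3}.
$$
Constants may now depend on $q$. On $\mathcal Z^0$ define
$$
\kappa_h(z)=\frac1{\log(1/h)}+\max\{\kappa_\sigma(z):\sigma\in S,\ g_\sigma(z)\le4\delta\},
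$$
$$
y_+=\zeta_+(h^2\kappa_h)^{1/3},\qquad y_-=\zeta_-(h^2\kappa)^{1/3}-2h^{2/3}.
$$
The functions $\kappa_h$ are uniformly bounded. Compactness of $S$ and the last sentence of Assumption 4.2 give $\kappa_h\to\kappa$ pointwise off $\Sigma$.

We show that frame elements outside $\mathcal F_+(y_+)$ can be discarded, and that every admissible space nearly contains those in $\mathcal F_-(y_-)$.

### 5.1 Decay outside the envelope

**Lemma 5.1.** For every $\sigma$ and every eigenfunction $u$ with $e=h^2\lambda\le1$,
$$
\int_{\mathcal F\setminus\mathcal F_+(y_+)}|\langle\psi_\omega,\chi u\rangle|^2d\omega\le Ch^{-1}\exp(-L_+).
$$

*Proof.* For an outer packet, $p_\sigma(z)-e\ge c\delta_z(1+|\xi|^2)$. Lemma 4.2 shows that the outer packets with $|\xi|\le1/h$ contribute $O(h^\infty)$. By (4.2) and integration by parts, so do those with $|\xi|>1/h$.

Fix $z\in\mathcal Z$. If $g_\sigma(z(t))\ge2\delta$ for all $|t|\le r$, then $p_\sigma(z(t))-e\ge\delta$. Lemma 4.2 and (4.4) again give $O(h^\infty)$.

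Otherwise $g_\sigma<2\delta$ at some point of the trajectory. The function $g_\sigma$ is nonnegative and has bounded Hessian on a ball of radius $R/2$ about that point. Taylor's formula gives $|\nabla g_\sigma|\le C(\delta/R+R)\le Ch^{0.24}$ at the point, and hence along the trajectory. Thus Lemma 4.3 applies. Moreover $g_\sigma(z^0)\le4\delta$, and $\kappa_\sigma(z)=\kappa_\sigma(z^0)+O(\delta)\le\kappa_h(z^0)$.

Let $\tilde g$ be the quadratic Taylor polynomial of $g_\sigma(z(t))$ at $t=0$. Its $t^2$ coefficient is $\kappa_\sigma(z)$, and $\tilde g\ge-Cr^3$ on $[-r,r]$. By Lemma 4.3,
$$
\langle\phi_{z,\eta},u\rangle=(hr)^{-1/2}\int b(t)\exp(i\Phi(t)/h)\,dt,\qquad\Phi(t)=(\eta+1-e)t+\int_0^t\tilde g,
$$
with a compactly supported amplitude $b$. For $\eta\ge1$, integration by parts gives a rapidly decreasing bound and a total contribution $O(h^\infty)$.

Let $y_+<\eta<1$, and put $\tau_0=(y_+/\kappa_h)^{1/2}\le h^{0.01}r$. Since $\Phi$ is cubic and $\tau_0r^3\le h$, for $|t|\le r$ and $0\le\tau\le\tau_0$ we have
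$$
\operatorname{Im}\Phi(t+i\tau)=\tau\Phi'(t)-\tfrac13\kappa_\sigma(z)\tau^3\ge\tau y_+-\tfrac13\kappa_h\tau^3-Ch.
$$
This is at least $-Ch$ throughout the strip. At $\tau=\tau_0$ it is at least
$$
\tfrac23y_+^{3/2}\kappa_h^{-1/2}-Ch=\tfrac12hL_+-Ch.
$$
Extend $b$ by $\sum_{j\le M}b^{(j)}(t)(i\tau)^j/j!$. The extension is bounded, and its $\bar\partial$ derivative is $O(r^{-1}h^{0.01M})$. Moving the contour to $\tau=\tau_0$ by Stokes' formula gives
$$
|\langle\phi_{z,\eta},u\rangle|\le Ch^{-1/2}\exp(-L_+/2)+O(h^\infty).
$$
Square and integrate over $\eta$ and $z$. ∎

### 5.2 Necessity of the Airy layer

A beam with $\eta>0$ can be almost orthogonal to every wanted eigenfunction. It is nevertheless recovered from a combination of eigenfunctions for different parameters. The next proof performs this recovery by deconvolution.

**Lemma 5.2.** If $V$ is admissible, then $\operatorname{dist}(\chi\psi_\omega,V)\le h$ for every $\omega\in\mathcal F_-(y_-)$.

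*Proof.* Let $f\in L^2(\Omega)$ be a unit vector orthogonal to $V$, and write $e_k=h^2\lambda_k(\sigma)$. Lemma 2.2, Corollary 2.1, (2.1) and the Cauchy–Schwarz inequality give, for every $\sigma$,
$$
\sum_{e_k\le1-h}|\langle u_k(\sigma),f\rangle|\le Ch^{-D-1/2}\sqrt\varepsilon.\tag{5.1}
$$

For an inner packet, choose $\sigma$ with $p_\sigma(z)<1-\delta_z$ and expand $\langle\chi\psi_\omega,f\rangle$ in its eigenfunctions. The terms with $e_k\le1-h$ are bounded by (5.1). The others sum to $O(h^\infty)$ by Lemma 4.2 and (2.1). The total is at most $h$.

Now fix $z\in\mathcal Z$, write $\kappa=\kappa(z^0)$, and put
$$
F(t)=\theta_r(t)\langle U(t)v_0,f\rangle.
$$
For $|c|\le2r$, let $\sigma_c=\sigma(z(c))$. The nonnegative function $g_{\sigma_c}$ vanishes at $z(c)$. Its gradient is therefore $O(r)$ along the trajectory, and
$$
g_{\sigma_c}(z(t))=\kappa(t-c)^2+k(t),\qquad(r\partial_t)^jk=O(r^3).
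$$
For a real number $\varkappa\ge h^{2/3}$, define
$$
\Psi(t)=\theta(t/r)\exp\Big(-\frac ih\big(\tfrac13\kappa t^3+\varkappa t\big)\Big),\qquad I(c)=\int F(t)\Psi(t-c)\,dt.
$$
Then $I(c)=0$ for $|c|>2r$.

For $|c|\le2r$, expand $f$ in the eigenfunctions of $A(\sigma_c)$ and apply Lemma 4.3. The cubic phases cancel and leave the linear phase $(1-e_k-\varkappa)t$. If $e_k>1-h$, integration by parts bounds the corresponding term by
$$
C_j\Big(\frac{h/r}{e_k-1+\varkappa}\Big)^j.
$$
Since $h/r=h^{0.7}$ and the denominator is at least $\frac12h^{2/3}+(e_k-1)_+$, these terms sum to $O(h^\infty)$ by (2.1). With (5.1) we obtain $|I(c)|\le h^{-D-1}\sqrt\varepsilon$.

The Fourier transform in $c$ factorizes:
$$
\int I(c)e^{i\eta c/h}dc=(2\pi h)^{1/2}\langle\phi_{z,\eta},f\rangle\,J(\eta+\varkappa),
$$
where
$$
J(y)=\int\theta(t/r)\exp\Big(-\frac ih\big(\tfrac13\kappa t^3+yt\big)\Big)dt.
$$
For $\eta\le y_-$ and any $y\ge y_-+h^{2/3}$ we may take $\varkappa=y-\eta$. Hence
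$$
|\langle\phi_{z,\eta},f\rangle|\,|J(y)|\le h^{-D-3/2}\sqrt\varepsilon.\tag{5.2}
$$

It remains to find one such $y$ with $|J(y)|\ge h\exp(-L_-/2)$.

If $\kappa\ge h^{0.05}$, take $y=\zeta_-(h^2\kappa)^{1/3}$ and substitute $t=(h/\kappa)^{1/3}t'$. The cutoff equals one for $|t'|\le\frac12h^{-1/60}$, and the derivative of the phase is at least $t'^2$ in modulus. Integration by parts removes the cutoff:
$$
J(y)=2\pi(h/\kappa)^{1/3}\operatorname{Ai}(\zeta_-)+O(h^\infty).
$$
The required bound follows from $\operatorname{Ai}(\zeta)\sim(2\sqrt\pi)^{-1}\zeta^{-1/4}\exp(-\frac23\zeta^{3/2})$.

If $\kappa<h^{0.05}$, then $y_-\le-h^{2/3}$, and we take $y=0$. We have $\int_0^T\cos(t^3)\,dt\ge c\min(T,1)$. Indeed, the first arch of $s^{-2/3}\cos s$ has area greater than $2$, and the later arches alternate with decreasing areas below $2$. As $\theta(t/r)$ is an average of indicators of intervals $[-T,T]$ with $T\ge r/2$, it follows that $J(0)\ge ch^{1/3}$.

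In both cases (5.2) gives $|\langle\phi_{z,\eta},f\rangle|\le h^{q_0-D-5/2}\le h$. ∎

### 5.3 The two-term law

**Theorem 5.1.** Let Assumption 4.1 hold. Fix $q>q_0=D+4$, put $\varepsilon=\Lambda^{-q}$, and let $\mathfrak n$ denote either $n(\Lambda,\varepsilon)$ or $n^*(\Lambda,\varepsilon)$. As $\Lambda\to\infty$,
$$
\mathfrak n=W\Lambda^{D/2}+O(\Lambda^{D/2-1/5}).\tag{5.3}
$$
If Assumption 4.2 also holds, then, with $K$ as in (4.1),
$$
K(q-q_0)^{2/3}-o(1)\ \le\ \frac{\mathfrak n-W\Lambda^{D/2}}{\Lambda^{D/2-1/3}(\frac34\log\Lambda)^{2/3}}\ \le\ K(q+q_0)^{2/3}+o(1).\tag{5.4}
$$

*Proof.* Let $V$ be admissible, with $L^2$-orthogonal projection $P$. Apply (4.6) to $\chi v_j$ for an orthonormal basis $(v_j)$ of $V$, and use Lemma 5.2:
$$
(2\pi h)^D\dim V\ge\int_{\mathcal F}\|P\chi\psi_\omega\|^2d\omega\ge\int_{\mathcal F_-(y_-)}\big(\|\chi\psi_\omega\|^2-h^2\big)d\omega.
$$
The set $\mathcal F_-(y_-)$ has bounded measure. Removing $\chi$ changes the last integral by $O(|\Gamma_{2t_0}|)=O(h^{0.7})$. Thus
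$$
(2\pi h)^Dn\ge\operatorname{mass}\mathcal F_-(y_-)-O(h^{2/3}).\tag{5.5}
$$

For the upper bound, put
$$
G=(2\pi h)^{-D}\int_{\mathcal F_+(y_+)}\langle\cdot,\psi_\omega\rangle\psi_\omega\,d\omega.
$$
By (4.6), $0\le G\le I$. Its spectral subspace $V_0$ for $[1-h,1]$ has dimension at most $\operatorname{tr}G/(1-h)$. For every eigenfunction $u$ with $\lambda\le\Lambda$, Lemma 5.1 gives
$$
\operatorname{dist}(\chi u,V_0)^2\le h^{-1}\langle(I-G)\chi u,\chi u\rangle\le Ch^{-D-2}\exp(-L_+).
$$

To pass to $H_0^1$, extend functions by zero and let $Q$ be the Fourier truncation to frequencies at most $h^{-2}$. Choose $\tilde\chi\in C_c^\infty(\Omega)$, equal to one on the support of $\chi$, with $0\le\tilde\chi\le1$ and $|\nabla\tilde\chi|\le C/t_0$. By (4.2), for $v\in V_0$,
$$
\|\nabla(\chi u-\tilde\chi Qv)\|\le Ch^{-2}\|\chi u-v\|+O(h^\infty).
$$
Set $V=\tilde\chi QV_0+X$, with $X$ from Lemma 4.1 and $M$ large. Each wanted eigenfunction has squared $H_0^1$ distance at most $Ch^{-D-6}\exp(-L_+)$ from $V$.

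For a general $u\in E_{\le\Lambda}(\sigma)$, the Cauchy–Schwarz inequality, (2.1) and the Poincaré inequality now give
$$
\min_{v\in V}\|u-v\|_\sigma^2\le Ch^{-2D-6}\exp(-L_+)\|u\|_\sigma^2=Ch^2\varepsilon\|u\|_\sigma^2.
$$
So $V$ is strongly admissible for small $h$, and
$$
(2\pi h)^Dn^*\le\operatorname{mass}\mathcal F_+(y_+)+O(h^{2/3}).\tag{5.6}
$$

Without beams, (5.5), (5.6) and Lemma 4.4 give (5.3), because $\delta\le\Lambda^{-1/5}$. Under Assumption 4.2, dominated convergence gives
$$
\int_{\mathcal Z^0}y_\pm\,d\nu=\big((2\pi)^DK+o(1)\big)\,\zeta_\pm h^{2/3}.
$$
Since $\zeta_\pm\to\infty$, the errors $O(h^{2/3})$ are negligible. This proves (5.4). ∎

**Remark 5.1.** For $0<q\le q_0$, monotonicity in $\varepsilon$ and Theorem 3.1 still give $\mathfrak n\sim W\Lambda^{D/2}$ under Assumption 4.1.

## 6 Examples

For scalar coefficients in two dimensions, $W=\frac1{4\pi}\int_\Omega(\inf_\sigma a_\sigma)^{-1}dx$.

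**Example 6.1.** The inclusion problem of [4] has $\Omega=(-1,1)^2$ and $a_\sigma=1+\sigma1_{B(0,1/2)}$, with $|\sigma|\le\vartheta<1$. Both assumptions hold, and
$$
W=\frac1\pi+\frac{\vartheta}{16(1-\vartheta)},\qquad K=0.
$$
This $W$ is also the Weyl constant of the single parameter $\sigma=-\vartheta$. At any algebraic tolerance, the whole family therefore needs asymptotically one basis function per eigenvalue of its softest member. For $\vartheta=0.9$ the optimal dimension is about $0.88\Lambda$. The eigenspace of the average operator in [4] has asymptotic dimension at least $3.18\Lambda$ before any correction vectors are added.

**Example 6.2.** On a square, let $a_\sigma=1+\sum_{m=1}^d\sigma_m2^{-m}\sin(m\pi x_1)$ with $S=[-1,1]^d$, following the experiments of [4]. Then
$$
W=\frac1{4\pi}\int_\Omega\Big(1-\sum_{m=1}^d2^{-m}|\sin(m\pi x_1)|\Big)^{-1}dx,
$$
which stays bounded as $d\to\infty$. For finite $d$ the minimizer is locally constant off finitely many lines, so Theorem 5.1 applies with $K=0$. Theorem 3.1 also applies for $d=\infty$.

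**Example 6.3.** Let $D=2$ and let $a_\sigma$ run through all rotations of $\operatorname{diag}(\alpha,\beta)$. Then $W=|\Omega|/(4\pi\alpha)$, whereas each member has Weyl constant $|\Omega|/(4\pi\sqrt{\alpha\beta})$. In the limit of Theorem 3.1, every common Ritz space needs $\sqrt{\beta/\alpha}$ basis functions per eigenvalue. With the Laplacian as average operator, the oversampling condition $\alpha\rho>1$ of [4] is thus asymptotically sharp for this family.

**Example 6.4.** Let Assumption 4.1 hold with $S$ the Euclidean unit ball. Suppose that $\mathbf p=(a_m\xi\cdot\xi)_{m=1}^d$ satisfies $|\mathbf p|\ge c|\xi|^2$. Then Assumption 4.2 holds with
$$
\sigma(z)=-\mathbf p/|\mathbf p|,\qquad\kappa=\tfrac12|\mathbf p|\,|H\sigma(z)|^2.
$$
Hence $K>0$ unless the minimizing parameter is constant along trajectories. For $a_\sigma=1+\vartheta(\sigma_1\cos x+\sigma_2\sin x)$ on $(0,2\pi)$ with $0<\vartheta<1$, we have $\kappa=2\vartheta$ on the envelope and
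$$
W=\frac2{\sqrt{1-\vartheta}},\qquad K=\frac{(2\vartheta)^{1/3}}{\sqrt{1-\vartheta}}.
$$
Each member of this family has a bounded Weyl remainder. The optimal common space has an excess dimension of order $\Lambda^{1/6}(\log\Lambda)^{2/3}$ over $W\Lambda^{1/2}$ at tolerance $\Lambda^{-q}$, $q>5$.

## 7 Conclusion

For uniformly elliptic families that are precompact in $L^\infty$, the optimal size of a common Ritz space on a long spectral interval is, at small tolerance, the phase-space volume enclosed by the envelope of the family. For piecewise smooth affine families, accuracy of any algebraic order leaves this leading term unchanged. Under Assumption 4.2, the cost of accuracy appears in an Airy layer around the envelope.

The results are asymptotic, and the size of $\Lambda$ at which they take effect depends on the family and the tolerance. In (5.4), the two constants agree to relative order $1/q$; their exact value at fixed $q$ is not determined here. The true order of the remainder when $K=0$ also remains open.
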